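\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\R{\mathbb{R}}
\def\cK{\mathcal{K}}
\def\cE{\mathcal{E}}
\def\sN{\mathsf{N}}
\def\sQ{\mathsf{Q}}
\def\one{\mathbf{1}}
\def\la{\langle}
\def\ra{\rangle}

\title[The American put with infinitely many interest rate factors]{The American put with infinitely many interest rate factors: dimension-free regularity of the exercise boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the finite-maturity American put when the short rate is a function of a diffusion in a Hilbert space, such as the whole forward curve. The stock pays no dividends, has constant volatility, and carries some noise that is independent of interest rates. The coefficients are Lipschitz in time and $C^{1,1}$ in the state, and no ellipticity is assumed. We treat two classes of models: non-linear models whose short rate stays in a compact subset of $(0,\infty)$, and Gaussian models in which some factor moves all forward rates in the same direction. The second class includes Heath--Jarrow--Morton models with infinitely many factors. We prove that, before maturity and wherever postponing receipt of the strike has a strictly positive cost, the critical stock price is locally Lipschitz in time and has a locally Lipschitz Fr\'echet gradient. The bounds do not depend on the number of factors. On the same set the critical price follows an It\^o process, and the curvature of the option value at the boundary is explicit. The option value is locally $C^{1,1}$ in the state at all times before maturity.
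\end{abstract}

\maketitle

\section{Introduction}

The holder of an American put exercises when the stock falls to a critical price. If interest rates are random, this price depends on the term structure. In the framework of \citet{AJ}, which adds a stock to the bond market of \citet{HJM}, it is a function of the entire forward curve. The exercise boundary is then a hypersurface in an infinite-dimensional space, and the noise may act in only a few directions. In this paper we study the regularity of that hypersurface.

Our starting point is the work of \citet{CDP} on one-factor short rate models. They prove that the option value is $C^1$, derive the hedge, and characterise the exercise surface by an integral equation. They show that the critical interest rate is continuous in time and stock price. They leave open the joint continuity of the critical stock price. They also leave open whether the boundary, evaluated along the state process, is a semimartingale, as the formula of \citet{P07} requires. Their analysis uses monotonicity in a single rate variable and the ellipticity of a two-dimensional generator.

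We allow any number of factors, finite or infinite. Our models have $C^{1,1}$ coefficients and are of two kinds. In the first, the short rate is bounded and bounded away from zero. In the second, it is Gaussian and some factor moves all forward rates in the same direction. Our main result, Theorem \ref{thm:main}, says that the critical price is locally $C^{1,1}$ in the factors and Lipschitz in time. It holds before maturity, wherever a quantity that we call the cost of waiting is positive. This is no restriction for models of the first kind. For Gaussian models it leaves out the states in which the put is not exercised at any stock price, and a borderline set. All constants are independent of the dimension. It follows that on this set the critical price is an It\^o process. In particular, for the Vasicek model both questions above have a positive answer there, with the boundary written as a critical stock price.

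For uniformly parabolic problems in a fixed dimension, more regularity is available from the theory of \citet{C77} and \citet{CPS}. Smooth exercise boundaries were obtained in this way by \citet{LS} for options on several assets, and by \citet{JKOa} for the Heston model. Certain hypoelliptic problems are treated by \citet{JKOb}. These methods rely on the smoothing properties of the generator and on compactness in $\R^d$, and they give no control of the constants as $d$ grows. Probabilistic methods have given continuity of stopping boundaries \citep{P19}, Lipschitz continuity \citep{DS}, and $C^1$ value functions \citep{DP}, again in finite dimension.

For optimal stopping in Hilbert spaces, the value function has been characterised by \citet{GS} and \citet{BM}, and by \citet{CD} for bond options in the Heath--Jarrow--Morton model. A directional smooth-fit principle is proved by \citet{FFRR}. We are not aware of a published $C^{1,1}$ estimate for a stopping boundary of this type that holds in infinite dimension, or uniformly in the dimension.

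The proof has four steps. First, we write the critical price as an infimum of ratios, in the manner of the Gittins index and of \citet{BEK}. Together with the time scaling of \citet{JLL}, this shows that the boundary is Lipschitz and semiconcave. Second, we bound the second derivatives of the option value. Along the noise this follows from semiconvexity, as in \citet{Kr}. We transfer the bound to all other directions by a comparison related to the supermodularity arguments of \citet{To}. Third, we show that the boundary has no corners. The idea is that a corner would let too many paths survive; compare the failure of Hopf's lemma in convex domains in \citet{AN}. Fourth, we start three processes at the same height above the boundary. This bounds the oscillation of the boundary's slope at one scale by its \emph{square} at larger scales, which yields the $C^{1,1}$ estimate.

Our assumptions exclude square-root diffusions such as the CIR model. We do not prove regularity beyond $C^{1,1}$, and our constants deteriorate at maturity and as the cost of waiting tends to zero.

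Section \ref{sec:form} describes the model. The results are stated in Section \ref{sec:main} and illustrated in Section \ref{sec:ex}. Sections \ref{sec:lip}--\ref{sec:c11} carry out the four steps, and Section \ref{sec:ito} derives the dynamics of the critical price and the hedge.

\section{Problem formulation}\label{sec:form}

Let $H$ and $U$ be separable Hilbert spaces. Under the pricing measure $\P$, let $W$ be a cylindrical Wiener process on $U$ and let $B$ be an independent real Brownian motion. Stopping times refer to their augmented filtration. The factors $\xi$, the short rate $r$ and the stock price $X$ satisfy
\begin{align}
d\xi_s&=\alpha(s,\xi_s)\,ds+\beta(s,\xi_s)\,dW_s,\qquad r_s=R(s,\xi_s),\\
dX_s&=X_s\big(r_s\,ds+\sigma\,dB_s+\la\rho,dW_s\ra\big).
\end{align}
Here $\xi_s\in H$, $\sigma>0$ and $\rho\in U$. The values of $\beta$ are Hilbert--Schmidt operators from $U$ to $H$, and $|\beta|$ is the Hilbert--Schmidt norm. We fix a maturity $T$ and a strike $K$.

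\begin{assumption}\label{ass}
There is $M\ge1$ such that $T\le M$, $1/M\le\sigma\le M$ and $|\rho|\le M$. Each $F\in\{\alpha,\beta,R\}$ is Fr\'echet differentiable in $\xi$, and
\begin{gather*}
|F(t,0)|\le M,\qquad |\nabla F(t,\xi)|\le M,\qquad |\nabla F(t,\xi)-\nabla F(t,\xi')|\le M|\xi-\xi'|,\\
|F(t,\xi)-F(t',\xi)|\le M(1+|\xi|)|t-t'|.
\end{gather*}
In addition, one of the following holds.
\begin{itemize}
\item[(i)] \emph{(Positive rates)} $1/M\le R\le M$.
\item[(ii)] \emph{(Gaussian rates)} The coefficients $\alpha$ and $\beta$ do not depend on $\xi$, and $R(t,\cdot)$ is linear. For each $t$ there is $k_t\in U$ with $|k_t|\le M$ and $R(u,\beta(t)k_t)\ge1$ for all $u\in[t,T]$.
\end{itemize}
\end{assumption}

The equation for $\xi$ has a unique strong solution, and the usual moment estimates hold with constants that do not depend on $H$ or $U$ \citep{DZ}. When the processes start at time $t$ from $(\xi,x)$, we index them by the elapsed time $s\in[0,\theta]$, where $\theta=T-t$. Put
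\[
D_s=e^{-\int_0^sr_u\,du},\qquad \cE_s=\exp\big(\sigma B_s+\la\rho,W_s\ra-\tfrac12(\sigma^2+|\rho|^2)s\big),
\]
so that $D_sX_s=x\cE_s$. The value of the put is
\begin{equation}\label{eq:v}
v(t,\xi,x)=\sup_{\tau\le\theta}\E\big[(KD_\tau-x\cE_\tau)_+\big].
\end{equation}
The function $x\mapsto v-(K-x)$ is non-negative and non-decreasing, and $v>0$ for $t<T$. Hence the stopping set before maturity is $\{x\le b(t,\xi)\}$ for a \emph{critical price} $b(t,\xi)\in[0,K]$. Where $b>0$ we write $\ell=\log(b/K)$.

In the proofs we take $K=1$ and use the variables $z=\log x$ and $p=(\xi,z)\in H\times\R$. The state process is $S=(\xi,Z)$ with $Z=\log X$, and
\[
w(t,p)=v(t,\xi,e^z)-(1-e^z)\ge0 .
\]
By the general theory \citep[Appendix D]{KS}, the first time $\tau_*$ at which $w(t+s,S_s)=0$, capped at $\theta$, is optimal. Moreover
\begin{equation}\label{eq:DM}
d\big(D_sw(t+s,S_s)\big)=r_sD_s\,ds-d\Lambda_s+d(\text{martingale}),
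\end{equation}
where $\Lambda$ is continuous and non-decreasing and grows only on $\{w=0\}$. Let $L^0$ be the local time at zero of the non-negative semimartingale $Dw$. As in \citet{Ja}, Tanaka's formula gives
\begin{equation}\label{eq:tanaka}
\one_{\{w=0\}}r_sD_s\,ds-d\Lambda_s=\tfrac12\,dL^0_s\ge0 .
\end{equation}
Therefore, for every stopping time $\tau\le\theta$,
\begin{equation}\label{eq:dynkin}
\E\int_0^\tau r_sD_s\one_{\{w>0\}}\,ds\ \le\ \E\big[D_\tau w(t+\tau,S_\tau)\big]-w(t,p)\ \le\ \E[1-D_\tau],
\end{equation}
with equality throughout if $\tau\le\tau_*$.

\medskip
\noindent\textbf{Notation.}
The letters $c$ and $C$ denote positive constants that depend only on $M$. Since $M$ can be enlarged, an estimate proved on a set defined by $M$ also holds on a neighbourhood of that set. We put $e_0=(0,1)\in H\times\R$ and
\[
\delta^2_qF(p)=F(p+q)+F(p-q)-2F(p).
\]
We use three facts of convex analysis, valid in any Hilbert space with absolute constants. A continuous function with $|\delta^2_qF|\le m|q|^2$ for small $q$ has a gradient with Lipschitz constant of order $m$. A convex function bounded in modulus by $m$ on a ball of radius $2L$ is $2m/L$-Lipschitz on the concentric ball of radius $L$. A non-negative convex Lipschitz function on a ball extends to the whole space with the same properties.

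\section{Main results}\label{sec:main}

Assumption \ref{ass} is in force throughout.

\subsection{Optimal stopping boundary}
When rates can become negative, there are states in which the put is not exercised at any stock price. They are detected by the \emph{cost of waiting}
\[
\chi(t,\xi)=\inf\Big\{\frac{\E[1-D_\tau]}{\E\tau}:\ \tau\le T-t,\ \E\tau>0\Big\},
\]
which depends only on the interest rate model. Set
\[
\cK=\big\{(t,\xi):\ 0\le t\le T-1/M,\ \ |\xi|\le M,\ \ \chi(t,\xi)\ge1/M\big\}.
\]
Every point with $t<T$ and $\chi>0$ belongs to $\cK$ when $M$ is large enough.

\begin{proposition}\label{prop:b}
\begin{itemize}
\item[(a)] The function $\chi$ is locally Lipschitz on $[0,T)\times H$, and $\chi\le R$. We have $b=0$ where $\chi<0$, and $b>0$ where $\chi>0$.
\item[(b)] In case \emph{(i)}, $\chi\ge c$ everywhere and $\ell(t,\cdot)$ is $C$-Lipschitz on $H$ for every $t<T$. In case \emph{(ii)}, the map $a\mapsto\chi(t,\xi+a\beta(t)k_t)$ is strictly increasing, and it is positive for large $a$.
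\item[(c)] On the ball of radius $c$ about any point of $\cK$, we have $-C\le\ell\le0$, the function $\ell$ is $C$-Lipschitz in $(t,\xi)$, and $\ell-C|\xi|^2$ is concave in $\xi$.
\end{itemize}
\end{proposition}
\begin{proof}See Section \ref{sec:lip}.\end{proof}

In case (ii), therefore, the borderline set $\{\chi=0\}$ contains at most one point of each line parallel to $\beta(t)k_t$.

\subsection{Smoothness of the value function}
The next result needs no condition on $\chi$.

\begin{theorem}\label{thm:v}
On $\{t\le T-1/M,\ |\xi|\le M,\ z\le M\}$ the function $K^{-1}v(t,\xi,Ke^z)$ is $C$-Lipschitz. It is Fr\'echet differentiable in $(\xi,z)$, and its gradient is $C$-Lipschitz in $(\xi,z)$.
\end{theorem}
\begin{proof}See Section \ref{sec:v}.\end{proof}

\subsection{Smoothness of the stopping boundary}
The gradient of $w$ vanishes on the boundary, so Theorem \ref{thm:v} does not by itself give regularity of $b$. The following is our main result.

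\begin{theorem}\label{thm:main}
There are $c,C>0$, depending only on $M$ and not on $H$ or $U$, with the following property. On the ball of radius $c$ about any point of $\cK$, the function $\ell=\log(b/K)$ is Fr\'echet differentiable in $\xi$, and
\[
|\nabla\ell(t,\xi)-\nabla\ell(t',\xi')|\le C\big(|\xi-\xi'|+|t-t'|^{1/2}\big).
\]
\end{theorem}
\begin{proof}See Section \ref{sec:c11}.\end{proof}

The estimate holds in every direction of $H$, including directions that the noise never reaches. The slope of the boundary determines the curvature of the option value.

\begin{proposition}\label{prop:gamma}
For $(t,\xi)\in\cK$,
\[
\lim_{x\downarrow b(t,\xi)}\frac{v(t,\xi,x)-(K-x)}{K\log^2(x/b(t,\xi))}=\frac{R(t,\xi)}{\sigma^2+|\rho-\beta(t,\xi)^*\nabla\ell(t,\xi)|^2}.
\]
The convergence is uniform over $\cK$ and over all models with the same $M$.
\end{proposition}
\begin{proof}See Section \ref{sec:c1}.\end{proof}

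The limit is positive, so $v$ is not twice differentiable across the boundary. In this sense Theorem \ref{thm:v} is optimal.

\subsection{Dynamics of the critical price and hedging}

\begin{corollary}\label{cor:ito}
\begin{itemize}
\item[(a)] If $\chi(t,\xi)>0$, then until maturity or the first time at which $\chi(t+s,\xi_s)=0$,
\[
d\ell(t+s,\xi_s)=\mu_s\,ds+\la\nabla\ell,\beta\,dW_s\ra
\]
for an adapted process $\mu$. We have $|\mu_s|\le C$ whenever $(t+s,\xi_s)\in\cK$.
\item[(b)] From any initial state, and for $s<T-t$,
\[
d(D_sv)=-Kr_sD_s\one_{\{X_s\le b\}}\,ds+D_sX_sv_x\big(\sigma\,dB_s+\la\rho,dW_s\ra\big)+D_s\la\nabla_\xi v,\beta\,dW_s\ra .
\]
\end{itemize}
\end{corollary}
\begin{proof}See Section \ref{sec:ito}.\end{proof}

By (a), the denominator in Proposition \ref{prop:gamma} is the variance rate of $\log(X/b)$. Part (b) identifies $v_x$ and $\nabla_\xi v$ as the exposures that a hedge must match.

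\section{Examples}\label{sec:ex}

\emph{Gaussian forward curves.} Let $\varsigma:[0,T]^2\to U$ be of class $C^3$, and consider the Heath--Jarrow--Morton model
\[
d\xi_t(u)=\Big\la\varsigma(t,u),\int_t^u\varsigma(t,s)\,ds\Big\ra dt+\la\varsigma(t,u),dW_t\ra,\qquad r_t=\xi_t(t).
\]
Take for $H$ the Sobolev space $H^2(0,T)$. Case (ii) applies as soon as one component of $\varsigma$ is bounded away from zero. The other components, of which there may be infinitely many, are unrestricted. Even with a single Brownian motion this model need not have a finite-dimensional Markov state.

\medskip
\emph{The Vasicek model.} If $dr_t=\kappa(\bar r-r_t)dt+\beta\,dW_t$ with $\beta>0$, then $\xi_t=e^{\kappa t}r_t$ falls under case (ii). Start from $r=0$ and let $\tau$ be the exit time from $(-2\varepsilon,\varepsilon)$, capped at maturity. It\^o's formula for $r^3$ gives
\[
\E[1-D_\tau]=-\frac{2\varepsilon^3}{3\beta^2}+O(\varepsilon^4).
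\]
Thus $\chi<0$ at $r=0$. By Proposition \ref{prop:b} there is $r_*(t)>0$ such that $b=0$ for $r<r_*(t)$, while Theorem \ref{thm:main} applies for $r>r_*(t)$. The statement in \citet{CDP} that $b>0$ whenever $r>0$ should therefore be restricted to models with non-negative rates.

\medskip
\emph{Non-linear and degenerate models.} Case (i) contains shadow rate models $r_t=\phi(\xi_t(t))$, where $\phi$ is bounded, has a positive floor and has two bounded derivatives. The volatility of the curve may depend on the curve. Coordinates of $\xi$ may also be moving averages of past rates, or constants. Taking constants shows that $b$ is $C^{1,1}$ in any parameter of $\alpha$, $\beta$ or $R$ for which the bounds of Assumption \ref{ass} hold.

\section{Lipschitz continuity and semiconcavity of the boundary}\label{sec:lip}

In this section we rescale $[0,\theta]$ to $[0,1]$. The factor equation becomes
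\[
d\xi_u=\theta\alpha(t+\theta u,\xi_u)\,du+\sqrt\theta\,\beta(t+\theta u,\xi_u)\,dW_u,
\]
and $D$ and $\cE$ are rescaled in the same way. A \emph{strategy} is a pair $(\tau,A)$, where $\tau\le1$ is a stopping time and $A\subset\{\tau=1\}$ is the event on which the option is abandoned. The set of strategies does not depend on the initial state. Define
\[
\sQ=\E[\cE_1\one_A],\qquad \sN=\E[1-D_\tau]+\E[D_1\one_A]=1-\E[D_\tau\one_{A^c}].
\]
The strategy pays $\E[(D_\tau-x\cE_\tau)\one_{A^c}]=1-x+x\sQ-\sN$. Hence
\begin{equation}\label{eq:wsup}
w=\sup_{(\tau,A)}\,(e^z\sQ-\sN).
\end{equation}
In particular $w$ is convex in $z$. Note that $\sQ$ does not depend on $\xi$.

\begin{lemma}\label{lem:wald}
Let $t\le T-1/M$ and $|\xi|\le M$, and fix a strategy. Each of $\sQ$, $\sN$ and $\E[1-D_\tau]$ is bounded in modulus by $C\E\tau$ and is Lipschitz in $(t,\xi)$ with constant $C\E\tau$. Its second differences in $\xi$ satisfy $|\delta^2_e|\le C|e|^2\E\tau$ for $|e|\le1$.
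\end{lemma}

\begin{proof}
Consider the copies of $(\xi_u,\log D_u)$ with parameters $(t,\xi)$, $(t,\xi\pm e)$ and $(t',\xi)$. Let $\Xi$ be the vector that consists of $\sigma B+\la\rho,W\ra$, these four copies, their first differences divided by $|e|$ or $|t-t'|$, and their second difference divided by $|e|^2$. Then $|\Xi_0|\le C$. By Assumption \ref{ass}, $\Xi$ is an It\^o process whose coefficients are bounded while $\Xi$ is bounded. Let $\eta$ be the first time at which $|\Xi-\Xi_0|=1$.

Apply the Burkholder--Davis--Gundy and Gronwall inequalities to the states, then to the first differences, and then to the second difference. This shows that $\sup_u|\Xi_u|$ has bounded moments of all orders, conditionally on the past at time $\eta$. The same holds for $\exp(\sup_u|\sigma B_u+\la\rho,W_u\ra|)$. It also holds for $\exp(\sup_u|r_u|)$, because $r$ is bounded in case (i) and Gaussian in case (ii). If $G$ is a fixed polynomial in these variables, then
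\begin{equation}\label{eq:wald}
\E[G;\eta\le\tau]\le C\P(\eta\le\tau)\le C\E|\Xi_{\tau\wedge\eta}-\Xi_0|^2\le C\E\tau .
\end{equation}

Now write $1-D_\tau=\theta\int_0^\tau r_uD_u\,du$ and note that $\one_A\le\tau$. Each quantity or difference quotient in the statement is the expectation of a variable that is bounded by $C\tau$ on $\{\tau<\eta\}$, and by some $G$ elsewhere.
\end{proof}

Suppose that $(\tau,A)$ is optimal at a point $(t,p)$ in the region of Theorem \ref{thm:v}. Using the same strategy at nearby points, we obtain
\begin{equation}\label{eq:env}
w(t',p')\ge w(t,p)-C\E\tau\,\big(|t-t'|+|p-p'|\big),\qquad \delta^2_qw(t,p)\ge-C\E\tau\,|q|^2 .
\end{equation}
Thus $w$ is Lipschitz on that region, and semiconvex in $p$.

\begin{proof}[Proof of Proposition \ref{prop:b}]
(a) and (c). In rescaled time $\chi=\inf\E[1-D_\tau]/(\theta\E\tau)$, so $\chi$ is locally Lipschitz by Lemma \ref{lem:wald}. Small deterministic $\tau$ give $\chi\le R$. If $\chi<0$, some strategy with $A=\varnothing$ has $\sN<0$, and then $w>0$ for every $z$.

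Near a point of $\cK$ we have $\chi\ge c$, and so $\sN\ge c\E\tau$ for every strategy. By \eqref{eq:wsup},
\begin{equation}\label{eq:index}
\frac1b=\sup_{\E\tau>0}\frac{\sQ}{\sN},\qquad \ell=\inf_{\sQ>0}\,(\log\sN-\log\sQ).
\end{equation}
By Lemma \ref{lem:wald}, the ratios $\sQ/\sN$ are bounded and Lipschitz, and $|\delta_e^2\log\sN|\le C|e|^2$. These bounds are uniform in the strategy. Since $b\le1$, this proves (c) and completes (a).

(b) In case (i) we have $1-D_\tau\ge c\theta\tau$, so $\chi\ge c$ and $\sN\ge c\theta\E\tau$. Let $\Xi$ now be the difference of the factor processes started at $\xi+e$ and $\xi$, divided by $|e|$. The bounds on its coefficients do not depend on $(t,\xi)$. The argument for \eqref{eq:wald} gives
\[
|\sN(\xi+e)-\sN(\xi)|\le C\theta|e|\,\E\int_0^\tau|\Xi_u|\,du\le C\theta|e|\,\E\tau\le C|e|\,\sN(\xi).
\]
The global Lipschitz bound follows from \eqref{eq:index}.

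In case (ii), adding $a\beta(t)k_t$ to $\xi$, with $a>0$, multiplies $D_\tau$ by at most $e^{-a\theta\tau}$. This increases $\E[1-D_\tau]$ by at least $(1-e^{-a\theta})\E[\tau D_\tau]$. By the Cauchy--Schwarz inequality and \eqref{eq:wald},
\[
\E[\tau D_\tau]\ge\frac{(\E\tau)^2}{\E[\tau/D_\tau]}\ge c\E\tau .
\]
Hence $\chi$ increases strictly.

Finally, let $m=\sup_{u\le\tau}|r_u|$ and let $a$ be large. On $\{m\le a/2\}$ we have $1-D_\tau e^{-a\theta\tau}\ge c\tau$. The complementary event is contained in $\{\eta\le\tau\}$, so \eqref{eq:wald} gives $\E[e^{Mm};m>a/2]\le C\E\tau/a$. Thus the shifted cost of waiting is at least $c-C/a$.
\end{proof}

\section{Second derivatives of the option value}\label{sec:v}

We return to real time and work in the region of Theorem \ref{thm:v}. Freezing $\beta=\beta(t,\xi)$ at the initial point gives the $H\times\R$-valued Brownian motion
\begin{equation}\label{eq:N}
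N_s=\big(\beta W_s,\ \sigma B_s+\la\rho,W_s\ra\big).
\end{equation}
We first treat the directions in which $N$ moves.

\begin{lemma}\label{lem:noise}
Let $q=(\beta k,\sigma k_0+\la\rho,k\ra)$, where $(k_0,k)$ is a unit vector of $\R\times U$. Then $\delta^2_{\lambda q}w(t,p)\le C\lambda^2$ for $0<\lambda\le c$.
\end{lemma}

\begin{proof}
By \eqref{eq:env} there is a vector $g$ with $|g|\le C$ such that
\[
\Gamma(q')=w(t,p+q')-w(t,p)-\la g,q'\ra+C|q'|^2
\]
is non-negative, convex and Lipschitz on the unit ball. Extend $\Gamma$ to the whole space with these properties. Let $\eta$ be the exit time of $S-p$ from the unit ball, capped at $\lambda^2$. The upper bound in \eqref{eq:dynkin} and the Lipschitz continuity of $w$ in time give $\E\Gamma(S_\eta-p)\le C\lambda^2$. Since $\E|S_\eta-p-N_{\lambda^2}|\le C\lambda^2$, we obtain $\E\Gamma(N_{\lambda^2})\le C\lambda^2$.

Condition on the standard normal variable $G=(k_0B_{\lambda^2}+\la k,W_{\lambda^2}\ra)/\lambda$. Jensen's inequality gives $\E\Gamma(\lambda Gq)\le C\lambda^2$. On $\{\pm G\ge1\}$ we have $\Gamma(\lambda Gq)\ge\Gamma(\pm\lambda q)$, and the claim follows.
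\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:v}]
In view of \eqref{eq:env}, it suffices to prove $\delta_q^2w(t,p)\le C\lambda^2$ for every $q$ with $|q|=\lambda\le c$. Superscripts $\pm$ refer to the processes started at $p\pm q$. Let $\tau^\pm$ be their optimal times and put $\eta=\tau^+\wedge\tau^-$. For the process started at an arbitrary point $p'$, put $\Phi(p')=D_\eta w(t+\eta,S_\eta)$, always with this same $\eta$. By \eqref{eq:dynkin},
\begin{equation}\label{eq:Phi}
w(t,p')\ge\E[\Phi(p')+D_\eta-1],\quad\text{with equality for }p'=p\pm q .
\end{equation}
The moment bounds in the proof of Lemma \ref{lem:wald} give $\E|\delta_q^2D_\eta|\le C\lambda^2$.

\emph{The contribution of maturity.} On $\{\eta=\theta\}$ we have $\Phi=(e^z\cE_\theta-D_\theta)_+=D_\theta(e^{Z_\theta}-1)_+$. If $Z_\theta$, $Z^+_\theta$ and $Z^-_\theta$ have the same sign, then $|\delta^2_q\Phi|\le|\delta_q^2D_\theta|+C\lambda^2\cE_\theta$.

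To treat the other case, put $G=\lambda^{-1}\max_\pm|Z^\pm_\theta-Z_\theta|$. This variable is a function of $W$, has bounded moments, and satisfies $\lambda G\le C$. Given $W$, the signs differ with probability at most $C\lambda G$, because $B_\theta$ has a bounded density. When they differ, each of the three values of $\Phi$ is at most $C\lambda G$ times its discount factor. Therefore
\begin{equation}\label{eq:mat}
\E\big[|\delta_q^2\Phi|;\eta=\theta\big]\le C|q|^2 .
\end{equation}
This bound and the bound for $\delta^2_qD_\eta$ hold for any small increment $q$ and any stopping time $\eta$.

\emph{Early exercise in case (ii).} By \eqref{eq:v}, $w$ increases when all future rates are lowered. It also increases with $z$. Let $q_0=\lambda(-M\beta(t)k_t,\,L)$ with $L$ a large constant. The process started at $p+q_0$ has, at all times, lower current and future rates than the processes started at $p\pm q$. Since the differences are deterministic and of order $\lambda$, we can choose $L$ so that it also has a higher stock price. Hence $\Phi(p\pm q)\le\Phi(p+q_0)$.

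On $\{\eta<\theta\}$ one of the values $\Phi(p\pm q)$ is zero. On this event, therefore,
\[
\Phi(p+q)+\Phi(p-q)\le\Phi(p+q_0)+\Phi(p-q_0).
\]
Together with \eqref{eq:Phi}, and with \eqref{eq:mat} for both $q$ and $q_0$, this gives $\delta_q^2w\le\delta^2_{q_0}w+C\lambda^2$. The vector $q_0$ has the form required in Lemma \ref{lem:noise}, with a multiplier of order $\lambda$. This finishes case (ii).

\emph{Early exercise in case (i).} By \eqref{eq:Phi}, \eqref{eq:mat} and symmetry, it suffices to show that $\E[\Phi(p+q);\eta<\theta]\le C\lambda^2$. For $j\ge0$ let $\eta_j$ be the first time at which $|S^+-S^-|=2^{j+1}\lambda$. Then $\eta_0=0$. For $j\ge1$ the time $\eta_j$ depends only on $W$, and for every $m$,
\begin{equation}\label{eq:etaj}
\P(\eta_j\le s)\le C_m(2^{-j}\sqrt s)^m,\qquad s\le\theta .
\end{equation}

Let $E_j=\{\eta_j\le\eta<\eta_{j+1},\ \eta<\theta\}$. On this event, Proposition \ref{prop:b}(b) shows that $Z^+_\eta$ exceeds the boundary by at most $h_j=C2^j\lambda$. Define
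\[
\Psi_j(s)=D^+_s\,\delta^2_{2h_je_0}w(t+s,S^+_s)\ge0 .
\]
If $w(z-h_j)=0$, convexity in $z$ gives $w(z+2h_j)\ge3w(z)$. Thus $\Phi(p+q)\le\Psi_j(\eta)$ on $E_j$. By \eqref{eq:DM}, $\Psi_j$ is a supermartingale up to time $\tau^+$. Consequently
\[
\E[\Phi(p+q);E_j]\le\E[\Psi_j(\eta_j);\eta_j<\theta].
\]

For $j=0$ the right-hand side is at most $C\lambda^2$ by Lemma \ref{lem:noise}. Let $j\ge1$ and $h_j\le1$. Given $W$, the variable $Z^+_{\eta_j}$ is Gaussian with variance $\sigma^2\eta_j$. Write $w=v-1+e^z$, where $0\le v\le1$, and move the second difference of $v$ onto the Gaussian density. With \eqref{eq:etaj} we get
\[
\E[\Psi_j(\eta_j);\eta_j<\theta]\le Ch_j^2\,\E\big[\eta_j^{-1}+\cE_{\eta_j};\eta_j<\theta\big]\le C2^{-j}\lambda^2 .
\]
The union of the events $E_j$ with $h_j>1$ has probability at most $C\lambda^4$. Since $\Phi(p+q)\le C\cE_\eta$, it contributes at most $C\lambda^2$. Summing over $j$ completes the proof.
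\end{proof}

\section{Differentiability of the stopping boundary}\label{sec:c1}

Fix $(t_0,\xi_0)\in\cK$ and put $p_0=(\xi_0,\ell(t_0,\xi_0))$. The \emph{height} of a point above the boundary is $Y(t,p)=z-\ell(t,\xi)$. By Proposition \ref{prop:b}(c) there are $C_0\le C$ and $\zeta\in H$ with $|\zeta|\le C$ such that
\begin{equation}\label{eq:f}
f(e)=\ell(t_0,\xi_0)+\la\zeta,e\ra+C_0|e|^2-\ell(t_0,\xi_0+e)
\end{equation}
is non-negative, convex and Lipschitz for $|e|\le c$. We extend $f$ to $H$ with these properties and define
\[
\omega(\lambda)=\lambda+\lambda^{-1}\sup_{|e|\le\lambda}f(e).
\]
This function is non-decreasing. We show here that $\omega(\lambda)\to0$ uniformly as $\lambda\to0$. In Section \ref{sec:c11} we improve this to $\omega(\lambda)\le C\lambda$.

\begin{lemma}\label{lem:near}
Within distance $c$ of $(t_0,p_0)$,
\begin{gather}
cY_+\le w_z\le CY_+,\qquad cY_+^2\le w\le CY_+^2,\qquad \delta^2_qw\ge-CY_+|q|^2,\label{eq:quad}\\
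|w(t,p)-w(t',p')|\le C\big(Y_+(t,p)+Y_+(t',p')\big)\big(|t-t'|+|p-p'|\big).\label{eq:smalllip}
\end{gather}
\end{lemma}

\begin{proof}
The gradient of $w$ vanishes where $w=0$, so Theorem \ref{thm:v} gives $w_z\le CY_+$. For the optimal strategy, \eqref{eq:wsup} gives $w_z=e^z\sQ\ge\sN\ge c\E\tau_*$. Hence $\E\tau_*\le CY_+$. Now \eqref{eq:env} yields \eqref{eq:smalllip} and the bound on $\delta_q^2w$.

It remains to show that $Y\le C\E\tau_*$ when $Y>0$. Let $\zeta'$ be a supergradient of $\ell(t,\cdot)$ at $\xi$. Until the space-time process leaves a fixed small ball about $(t,p)$, the process
\[
\bar Y_s=Z_s-\ell(t,\xi)-\la\zeta',\xi_s-\xi\ra-C|\xi_s-\xi|^2-Cs
\]
has bounded drift and does not exceed the height. Let $\eta$ be the exit time from that ball. As in \eqref{eq:wald}, $\P(\eta\le\tau_*)\le C\E\tau_*$. Therefore
\[
Y-C\E\tau_*\le\E\bar Y_{\tau_*\wedge\eta}\le C\P(\eta\le\tau_*)\le C\E\tau_* .
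\]
This proves the lower bound on $w_z$. The bounds on $w$ follow by integration in $z$.
\end{proof}

To obtain uniform statements, consider an arbitrary sequence of models with the same $M$, of points $(t_0,\xi_0)\in\cK$, and of scales $\lambda\to0$. The spaces $H$ and $U$ may vary along the sequence. We omit the index, and $o(1)$ refers to this sequence. Put $r_0=R(t_0,\xi_0)$ and $\beta=\beta(t_0,\xi_0)$. For $q=(e,z)$ define
\[
u(q)=\lambda^{-2}w(t_0,p_0+\lambda q)\one_{\{|\lambda q|\le c\}},\qquad f_\lambda(e)=\lambda^{-1}f(\lambda e),\qquad y(q)=z-\la\zeta,e\ra .
\]
On bounded sets the rescaled height $\lambda^{-1}Y(t_0,p_0+\lambda q)$ equals $y(q)+f_\lambda(e)+o(1)$. By Lemma \ref{lem:near}, $0\le u\le C|q|^2$. Moreover, on each bounded set $u$ is uniformly Lipschitz and differs from a convex function by $o(1)$.

For $N$ as in \eqref{eq:N}, the process $y(N)$ is a real Brownian motion with variance rate
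\[
a^2=\sigma^2+|\nu|^2,\qquad\text{where }\nu=\rho-\beta^*\zeta .
\]

\begin{lemma}\label{lem:frozen}
For bounded $q$ and bounded stopping times $\tau$,
\[
r_0\,\E\int_0^\tau\one_{\{u(q+N_s)>0\}}\,ds-o(1)\le\E u(q+N_\tau)-u(q)\le r_0\,\E\tau+o(1).
\]
The event in the indicator may be replaced by $\{y(q+N_s)+f_\lambda(e+\beta W_s)>0\}$.
\end{lemma}

\begin{proof}
Start $S$ at $(t_0,p_0+\lambda q)$ and stop it when it leaves the neighbourhood of Lemma \ref{lem:near}. Build $N$ from the rescaled driving noise. Then $\lambda^{-1}(S_{\lambda^2s}-p_0)-q-N_s$ tends to zero, uniformly for bounded $s$, in every $L^m$. Apply \eqref{eq:dynkin} at time $\lambda^2\tau$ and divide by $\lambda^2$. By \eqref{eq:quad} and \eqref{eq:smalllip}, the middle term is $\E u(q+N_\tau)-u(q)+o(1)$.

The rescaled heights of $S$ and of $q+N$ differ from $y(q+N_s)+f_\lambda(e+\beta W_s)$ by terms that tend to zero in probability. The last variable is the sum of $\sigma B_s$ and an independent variable, so its density is at most $C/\sqrt s$. The three indicators therefore agree with probability $1-o(1)$.
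\end{proof}

The next lemma says that the boundary is flat along typical increments of the factors.

\begin{lemma}\label{lem:dini}
For every fixed $s$ we have $\E f_\lambda(\beta W_s)\to0$.
\end{lemma}

\begin{proof}
Since the sequence of scales is arbitrary, we may take $s=1$. Let $\tau_0$ be the first time at which $y(N)=-1$. Fix a large $L$ and put $\tau=\tau_0\wedge L$. For $q=e_0$ and $q=2e_0$, the second form of the indicator in Lemma \ref{lem:frozen} equals one before $\tau$, because $f_\lambda\ge0$. Subtracting the two resulting identities gives
\[
\E\big[u(2e_0+N_\tau)-u(e_0+N_\tau)\big]\le u(2e_0)+o(1)\le C+o(1).
\]
The lower bound on $w_z$ in \eqref{eq:quad} now yields
\begin{equation}\label{eq:dini}
\E\big[f_\lambda(\beta W_{\tau_0});\tau_0\le L\big]\le C+o(1),
\end{equation}
where $C$ does not depend on $L$.

Write $W=a^{-2}y(N)\nu+W'$. Then $W'$ is independent of $y(N)$, and its covariance rate is $I-a^{-2}\nu\otimes\nu\ge(\sigma/a)^2I$. Since $f_\lambda$ is Lipschitz, $f_\lambda(\beta W_{\tau_0})\ge f_\lambda(\beta W'_{\tau_0})-C$. Since it is convex and vanishes at zero, for $s\ge(a/\sigma)^2$ we have
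\[
\E f_\lambda(\beta W'_s)\ge\E f_\lambda\big(\beta W_{(\sigma/a)^2s}\big)\ge(\sigma/a)\sqrt s\;\E f_\lambda(\beta W_1).
\]
The density of $\tau_0$ is at least $cs^{-3/2}$ for $s\ge1$. Thus \eqref{eq:dini} gives $\log(cL)\,\E f_\lambda(\beta W_1)\le C+o(1)$. As $L$ is arbitrary, the claim follows.
\end{proof}

\begin{lemma}\label{lem:profile}
Uniformly for bounded $q=(e,z)$,
\[
u(q)=\frac{r_0}{a^2}\big(y(q)+f_\lambda(e)\big)_+^2+o(1).
\]
\end{lemma}

\begin{proof}
For $d\in H$ let $\tilde d=(d,\la\zeta,d\ra)$ be the corresponding tangent vector. Fix $L\ge2$, and write $q+\tilde d$ as a convex combination of $Lq/(L-1)$ and $L\tilde d$. By \eqref{eq:quad}, for bounded $q$ and $d$,
\[
u(q+\tilde d)\le u(q)+C|q|^2/L+Cf_\lambda(Ld)^2+o(1).
\]
We also have $u(q+\tilde d)+u(q-\tilde d)\ge2u(q)-o(1)$. Take $d=\pm\beta W_s$, apply Lemma \ref{lem:dini}, and then let $L\to\infty$. It follows that $u(q+\tilde d)-u(q)\to0$ in probability, uniformly for bounded $q$. For $d=\beta W_s$ we have $N_s=y(N_s)e_0+\tilde d$. Hence
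\begin{equation}\label{eq:1d}
u(q+N_s)-u\big(q+y(N_s)e_0\big)\to0\quad\text{in probability and in }L^1 .
\end{equation}

Now take any bounded sequence of points $q$ of height zero. Along a subsequence $r_0$ and $a$ converge, and the functions $k\mapsto u(q+ke_0)$ converge locally uniformly to a function $\phi$ on $\R$. By \eqref{eq:quad}, $ck_+^2\le\phi(k)\le Ck_+^2$. Lemma \ref{lem:frozen} and \eqref{eq:1d} give, for the limiting values of $r_0$ and $a$,
\[
r_0\int_0^s\P(k+aB_{s'}>0)\,ds'\le\E\phi(k+aB_s)-\phi(k)\le r_0s .
\]
Divide by $s$ and let $s\to0$. We find $a^2\phi''=2r_0$ on $(0,\infty)$ in the sense of distributions. Since $\phi(k)=O(k^2)$, this forces $\phi(k)=r_0k_+^2/a^2$. Every subsequence has a further subsequence with this property, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:c1}
We have $\omega(\lambda)\to0$ as $\lambda\to0$, uniformly over $\cK$ and over all models with the same $M$.
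\end{lemma}

\begin{proof}
Let $|e|\le1$ and fix $L\ge1$. Theorem \ref{thm:v} gives $\delta^2_{\tilde e}u(Le_0)\le C$, with $C$ independent of $L$. By Lemma \ref{lem:profile},
\[
\frac{r_0}{a^2}\Big[\big(L+f_\lambda(e)\big)^2+\big(L+f_\lambda(-e)\big)^2-2L^2\Big]\le C+o(1).
\]
Since $f_\lambda\ge0$ and $r_0\ge\chi\ge1/M$, we get $\sup_{|e|\le1}f_\lambda(e)\le C/L+o(1)$. Now let $L\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gamma}]
By Lemma \ref{lem:c1}, $\ell(t_0,\cdot)$ is Fr\'echet differentiable at $\xi_0$ with gradient $\zeta$. The formula is Lemma \ref{lem:profile} at $q=e_0$.
\end{proof}

\section{Lipschitz continuity of the gradient of the boundary}\label{sec:c11}

We keep the point $(t_0,\xi_0)$ and the functions $f$ and $\omega$. Fix a constant $L_0\in(0,1)$ so small that the local estimates above hold within distance $100L_0$ of $(t_0,p_0)$. Put
\[
I(\lambda)=\int_\lambda^{16L_0}\frac{\omega(L)^2}{L^2}\,dL .
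\]

\begin{lemma}\label{lem:key}
For $0<\lambda\le c$ we have $\omega(\lambda)\le C\lambda I(\lambda)$.
\end{lemma}

\begin{proof}
Let $|e|=\lambda$ and set
\[
A=-\delta_e^2\ell(t_0,\xi_0)=f(e)+f(-e)-2C_0\lambda^2 .
\]
Since $\omega(L)\ge L$, we have $I(\lambda)\ge c$. As $f$ is convex and non-negative, it is enough to prove $A\le C\lambda^2I(\lambda)$. We may assume that $A>0$. Put
\[
h=\lambda\,\omega(4\lambda)^2 .
\]
By Lemma \ref{lem:c1}, $h\le\lambda$ for small $\lambda$. By the monotonicity of $\omega$, $h\le C\lambda^2I(\lambda)$.

Start three processes $S$, $S^+$ and $S^-$ at time $t_0$, with the same noise, from the points
\[
p=\big(\xi_0,\ \ell(t_0,\xi_0)+h\big),\qquad p^\pm=\big(\xi_0\pm e,\ \ell(t_0,\xi_0\pm e)+h\big).
\]
All three have height $h$. Moreover $|p^\pm-p|\le C\lambda$ and $p^++p^--2p=-Ae_0$. Denote their heights by $Y_s$ and $Y_s^\pm$, and their optimal times by $\tau$ and $\tau^\pm$. Define
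\begin{gather*}
V_s=\Big(\frac{S^+_s-S_s-(p^+-p)}{\lambda},\ \frac{S^-_s-S_s-(p^--p)}{\lambda},\ \frac{S^+_s+S^-_s-2S_s+Ae_0}{\lambda^2}\Big),\\
\Theta_s=\big(s+|S_s-p|^2+|V_s|^2\big)^{1/2}.
\end{gather*}
Then $\Theta_0=0$. By Assumption \ref{ass}, $\Theta^2$ has bounded drift while $\Theta\le1$. Let $\eta_L$ be the first time at which $\Theta=L$, and put
\[
\eta=\tau\wedge\tau^+\wedge\tau^-\wedge\eta_{L_0}.
\]

\emph{Step 1: the probability of a long excursion.} For $k>0$ the process $S+ke_0$ stays in the continuation set until $\tau$. By \eqref{eq:DM}, the process $D_s[w(t_0+s,S_s+ke_0)-w(t_0+s,S_s)]$ is a martingale up to $\tau\wedge\eta_{L_0}$. Dividing by $k$ and letting $k\to0$, we see that $D_sw_z(t_0+s,S_s)$ is a martingale up to that time.

Let $h\le L\le L_0$. Before $\eta_L$ the height is at most $CL$, so $w\le CLw_z$. Since $r\ge c$ there, \eqref{eq:dynkin} gives
\[
c\,\E[\tau\wedge\eta_L]\le\E\big[(Dw)_{\tau\wedge\eta_L}\big]\le CL\,\E\big[(Dw_z)_{\tau\wedge\eta_L}\big]=CL\,w_z(t_0,p)\le CLh .
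\]
We also have $L^2\P(\eta_L\le\tau)\le\E\Theta^2_{\tau\wedge\eta_L}\le C\E[\tau\wedge\eta_L]$. Consequently
\begin{equation}\label{eq:tail}
\E\eta\le Ch,\qquad \P(\Theta_\eta\ge L)\le\min(1,Ch/L)\quad\text{for }0<L\le L_0 .
\end{equation}

\emph{Step 2: the separation of the heights.} Let $\Delta_s=\max_\pm|Y^\pm_s-Y_s|$. We claim that, for $s\le\eta$,
\begin{equation}\label{eq:Delta}
\Delta_s\le C(\Theta_s\wedge\lambda)\,\omega\big(4(\Theta_s\vee\lambda)\big).
\end{equation}
Put $g_s(d)=\ell(t_0+s,\xi_0+d)-\ell(t_0,\xi_0)-\la\zeta,d\ra$. If $s\le L^2$ and $|d|\le2L$, then \eqref{eq:f} and Lipschitz continuity in time give $|g_s(d)|\le CL\omega(2L)$. By semiconcavity, $g_s$ is $C\omega(2L)$-Lipschitz on the ball of radius $L$. We use this with $L=2(\Theta_s\vee\lambda)$.

Let $d=\xi_s-\xi_0$, so that $|d|\le\Theta_s$. By the definition of $V$,
\[
Y^\pm_s-Y_s=g_0(\pm e)-g_0(0)-g_s(d\pm e)+g_s(d)+O(\lambda\Theta_s).
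\]
If $\Theta_s\ge\lambda$, we pair the terms whose arguments differ by $e$. If $\Theta_s\le\lambda$, we pair those whose arguments differ by $d$, and use $|g_s-g_0|\le C\Theta_s^2$. In both cases \eqref{eq:Delta} follows, because $\omega(L)\ge L$.

Now split the range of $\Theta_\eta$ into the intervals $[2^j\lambda,2^{j+1}\lambda)$, $j\in\mathbb Z$. From \eqref{eq:tail} and \eqref{eq:Delta},
\begin{align}
\E\Delta_\eta^2&\le Ch\lambda\,\omega(4\lambda)^2+Ch\lambda^2I(\lambda)\le Ch\lambda^2I(\lambda),\label{eq:m2}\\
\E\Delta_\eta&\le Ch\Big[\omega(4\lambda)\Big(1+\log\frac\lambda h\Big)+\lambda\int_\lambda^{16L_0}\frac{\omega(L)}{L^2}\,dL\Big].\label{eq:m1}
\end{align}
Since $\lambda/h=\omega(4\lambda)^{-2}$, Lemma \ref{lem:c1} shows that the bracket in \eqref{eq:m1} tends to zero uniformly as $\lambda\to0$.

\emph{Step 3: comparison of the three values.} For a quantity $F$ attached to each of the three processes, write $[F]=F^++F^--2F$. Equality holds in \eqref{eq:dynkin} for all three at time $\eta$. The initial values of $w$ satisfy $[w]\ge-2w(t_0,p)\ge-Ch^2$. Since $|V|\le1$, we have $|D^\pm_\eta-D_\eta|\le C\lambda$ and $|[D_\eta]|\le C\lambda^2\eta$. By \eqref{eq:tail},
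\begin{equation}\label{eq:three}
-Ch^2-Ch\lambda^2\le\E\,[(Dw)_\eta].
\end{equation}

Let $E=\{\eta=\eta_{L_0}\}$. Outside $E$ one of the three heights is zero at time $\eta$, so all three are at most $2\Delta_\eta$. By \eqref{eq:quad},
\[
[(Dw)_\eta]\le C\Delta_\eta^2\quad\text{and}\quad(Dw_z)_\eta\le C\Delta_\eta\qquad\text{outside }E .
\]
On $E$ we expand $w$ about $S_\eta$, using Theorem \ref{thm:v}. We have $|S^\pm_\eta-S_\eta|\le C\lambda$ and $[S_\eta]=-Ae_0+O(\lambda^2)$. Hence
\[
[(Dw)_\eta]\le C\lambda^2-A\,(Dw_z)_\eta\qquad\text{on }E .
\]

By \eqref{eq:tail}, $\P(E)\le Ch$. The martingale property from Step 1, together with \eqref{eq:quad} and \eqref{eq:m1}, gives
\[
\E\big[(Dw_z)_\eta;E\big]\ge w_z(t_0,p)-C\E\Delta_\eta\ge ch
\]
for small $\lambda$. Inserting these bounds and \eqref{eq:m2} into \eqref{eq:three}, we obtain
\[
cAh\le Ch^2+Ch\lambda^2+Ch\lambda^2I(\lambda).
\]
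Divide by $h$ and recall that $h+\lambda^2\le C\lambda^2I(\lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma \ref{lem:key},
\[
-I'(\lambda)=\frac{\omega(\lambda)^2}{\lambda^2}\le C\omega(\lambda)\frac{I(\lambda)}{\lambda}.
\]
By Lemma \ref{lem:c1} there is $\lambda_1>0$, depending only on $M$, such that $C\omega(\lambda)\le1/4$ for $\lambda\le\lambda_1$. Integrating, we get $I(\lambda)\le C\lambda^{-1/4}$. Lemma \ref{lem:key} then gives $\omega(\lambda)\le C\lambda^{3/4}$. Inserted in the definition of $I$, this shows that $I\le C$. A last use of Lemma \ref{lem:key} gives $\omega(\lambda)\le C\lambda$, that is,
\[
|\ell(t_0,\xi_0+e)-\ell(t_0,\xi_0)-\la\nabla\ell(t_0,\xi_0),e\ra|\le C|e|^2\qquad\text{for }|e|\le c .
\]
After enlarging $M$, this holds at every point of a ball of fixed radius about $(t_0,\xi_0)$. Hence $\nabla\ell$ is Lipschitz in $\xi$ on that ball.

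Finally, compare these expansions at two times $t$ and $t'$. By Proposition \ref{prop:b}(c),
\[
|\la\nabla\ell(t,\xi)-\nabla\ell(t',\xi),e\ra|\le C|t-t'|+C|e|^2 .
\]
Taking $|e|=|t-t'|^{1/2}$ gives the estimate in time.
\end{proof}

\section{Dynamics of the critical price and hedging}\label{sec:ito}

\begin{proof}[Proof of Corollary \ref{cor:ito}]
(a) By localisation we may assume that the process stays in a ball on which Theorem \ref{thm:main} applies. Over an interval $[s,s']$ the increment of $\ell$ differs from $\la\nabla\ell(t+s,\xi_s),\xi_{s'}-\xi_s\ra$ by at most $C(s'-s+|\xi_{s'}-\xi_s|^2)$. Sum over partitions whose mesh tends to zero. The linear terms converge in probability to $\int\la\nabla\ell,d\xi\ra$, because $\nabla\ell$ is continuous. The sums of squared increments converge to $\int|\beta|^2ds$. Therefore $\ell-\int\la\nabla\ell,d\xi\ra$ has $C$-Lipschitz paths, which proves (a).

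(b) By Theorem \ref{thm:v}, the same argument applies to $w$ and identifies the martingale part in \eqref{eq:DM}. A non-negative function with Lipschitz gradient satisfies $|\nabla w|^2\le Cw$ locally. After localisation, the quadratic variation of $Dw$ therefore satisfies $d\la Dw\ra_s\le CD_sw\,ds$. It follows that
\[
L^0=\lim_{\varepsilon\downarrow0}\frac1\varepsilon\int\one_{\{0\le Dw<\varepsilon\}}\,d\la Dw\ra_s\le C\lim_{\varepsilon\downarrow0}\int\one_{\{0<Dw<\varepsilon\}}\,ds=0 .
\]
By \eqref{eq:tanaka}, $d\Lambda_s=r_sD_s\one_{\{X_s\le b\}}\,ds$. The formula follows from $Dv=Dw+D-DX$.
\end{proof}

\end{document}
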